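# The Complexity of Time-Dependent Shortest Paths, Classified by the Shape of the Travel Time Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Time-Dependent Shortest Path Problem without waiting is known to be NP-hard when each travel time function may jump once. We determine exactly which shapes of functions make it hard, and how hard. Fix any finite set of right-continuous, piecewise linear functions that have rational data and are bounded away from zero. Let each arc carry a constant or a shifted and rescaled copy of one of them. We show that the problem then falls into one of four cases. It is polynomial; or NP-hard with a fully polynomial approximation scheme; or approximable within a constant factor but NP-hard within a smaller one; or NP-hard to approximate within an exponential factor. The case can be read off from the slopes and jumps of the functions. The lower bounds hold on acyclic networks. The algorithms work on all networks and return walks with their loops in compressed form.

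**2012 ACM Subject Classification** Mathematics of computing → Graph algorithms; Theory of computation → Approximation algorithms analysis

**Keywords and phrases** time-dependent shortest paths, non-FIFO networks, complexity classification, approximation, flight planning

## 1 Introduction

The Time-Dependent Shortest Path Problem (TDSPP) asks for the earliest arrival at a target in a network whose travel times depend on the moment at which an arc is entered. We study the version in which waiting is forbidden.

An arc has the *FIFO property* if entering it later never means leaving it earlier. If all arcs have this property, Dijkstra's algorithm solves the problem [3, 8]. Flight planning is an application in which the property fails. There, burnt fuel plays the role of time, and a climb may become possible only after the aircraft has lost enough weight.

The literature treats non-FIFO functions one construction at a time. [7] proves NP-hardness without waiting, and [9] gives further hardness results for time-dependent path problems. [10] simplifies the proof of [7] and establishes strong NP-hardness for piecewise linear functions with integer breakpoints. [4] separates easy from hard cases according to penalties and limits on waiting. Our starting point is the work of Blanco, Borndörfer, and Maristany de las Casas [1]. They observe that the functions in earlier reductions do not resemble those of flight planning, and they prove that the TDSPP is NP-hard if each function has at most one jump [1, Theorem 2].

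We replace such individual reductions with a classification of all finite families of piecewise linear functions, under the conventions stated in the abstract. Each family is closed under shifts and changes of scale. To our knowledge, no classification of this kind was known. Assuming P ≠ NP, it has the following consequences.

- For finite-valued functions, FIFO is necessary as well as sufficient for polynomial solvability. Every fixed violation is hard, however slight, and with or without a jump.
- If arcs can be closed, there is exactly one further tractable class.
- The theorem of [1] can be sharpened to an exact approximation threshold. If the only non-constant shape is one downward step by a factor $r>1$, the best possible ratio is $r$.
- A jump down from infinity, as in a climb, is easier than the finite jump used in [1]. If it is the only non-constant shape, there is a fully polynomial approximation scheme (FPTAS).

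Our reductions use numbers encoded in binary, so they do not subsume the strong NP-hardness in [10]. They begin with the usual encoding of Subset Sum as a path problem, cf. [10]. Our algorithms keep the smallest and the largest label in each short interval. This idea comes from the Subset Sum scheme of [6]; see also [2].

Section 2 states the classification and proves the lower bounds. Section 3 gives the algorithms. Section 4 returns to functions with one jump and to flight planning.

## 2 The Time-Dependent Shortest Path Problem

### 2.1 Model and classification

► **Definition 1.** *A* profile *is a function $T:\mathbb R\to(0,\infty]$ with $T\not\equiv\infty$ and $\inf T>0$ that has rational breakpoints $b_1<\dots<b_k$ with the following property. On each* piece *$(-\infty,b_1),[b_1,b_2),\dots,[b_k,\infty)$, the function is identically $\infty$ or affine with rational coefficients. Its* arrival function *is $f(\tau)=\tau+T(\tau)$. A* copy *of $T$ is a function $\tau\mapsto\sigma T((\tau-\theta)/\sigma)$ with rational $\theta$ and $\sigma>0$.*

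The value $\infty$ means that the arc is closed. *Slopes* refer to $f$ unless stated otherwise. Since $T>0$, a finite first piece has slope at most 1, and a finite last piece has slope at least 1. We write $f(b-)$ for a left limit.

Fix a finite set $\mathcal F$ of non-constant profiles. An instance of TDSPP($\mathcal F$) is a directed graph with $n$ nodes, $m$ arcs, and two nodes $s\ne t$. Each arc $a$ has a travel time function $T_a$, which is either a copy of a member of $\mathcal F$ or a positive rational constant. In the latter case, $a$ is *static*. We leave $s$ at time 0, never wait, and seek a walk that minimizes the arrival time at $t$. The minimum is denoted by OPT.

A feasible walk may have to repeat a cycle exponentially often. Our algorithms therefore return a *plan*, which is a sequence of arcs and *holds*. The hold $(Z,z)$ means "while the time is less than $z$, traverse the cycle $Z$". A plan describes a unique walk. In an acyclic network, it is simply a path.

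► **Definition 2.** *A profile $T$ with arrival function $f$*

- *is* FIFO *if $f$ is nondecreasing;*
- *is* scheduled *if $f$ takes exactly one finite value and is finite on the first piece;*
- *is* nonexpansive *if $f$ is finite and $|f(x)-f(y)|\le|x-y|$ for all $x,y$;*
- *is* gated *if $x\le y$ and $f(x)<\infty$ imply $f(x)\le f(y)<\infty$;*
- *is a* climb profile *if it is gated and $T$ is nonincreasing;*
- settles *if $T$ is a finite constant on the last piece.*

A scheduled profile models a connection with a fixed arrival time, and it need not be FIFO. An example is $f=4$ on $(-\infty,0)\cup[1,2)$ and $f=\infty$ elsewhere. We consider three conditions on $\mathcal F$.

**(A)** All members are FIFO, or all are scheduled.

**(B)** All members are nonexpansive, or all are climb profiles.

**(C)** All members settle. In addition, all are finite or all are gated.

Condition (B) implies (C), so exactly one case of the following theorem applies.

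► **Theorem 3.** *Let $\mathcal F$ be a finite set of non-constant profiles.*

1. *If (A) holds, TDSPP($\mathcal F$) is solvable in polynomial time.*
2. *If (A) fails and (B) holds, it is NP-hard and has an FPTAS.*
3. *If (A) and (B) fail and (C) holds, it has a polynomial-time constant-factor approximation. For some $\rho>1$, it is NP-hard to approximate within $\rho$.*
4. *If (A) and (C) fail, then for some $\rho>1$ it is NP-hard to approximate within $\rho^m$.*

*The lower bounds hold on acyclic series-parallel networks.*

The theorem follows from Propositions 6, 7, 9, and 10. Throughout, constants may depend on $\mathcal F$.

### 2.2 Isolating one arrival time

We reduce from Subset Sum, which is NP-hard [5]. An instance consists of positive integers $c_1,\dots,c_k$ and a positive integer target $L\le N:=\sum_i c_i$. Connect $k$ pairs of parallel static arcs in series, with travel times $1$ and $1+c_i$ in the $i$-th pair. Every path arrives at a time $k+L+j$ with $j\in\{-N,\dots,N\}$. The value $j=0$ occurs if and only if the instance is solvable.

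We append a path of copies, called a *chain*, whose last node is $t$. If the chain is entered at time $k+L+j$, write its arrival time as $\tau^*+x_j$. Here $x_0=0$, and $\tau^*$ will always be finite. We call the $x_j$ with $j\neq0$ the *offsets*. The empty chain has $x_j=j$.

Let $T\in\mathcal F$ have arrival function $f$, and let $f(p)<\infty$. To *apply $f$ at $p$ with step $\eta>0$* means to append the copy with $\sigma=1/\eta$ and $\theta=\tau^*-p/\eta$. Infinite offsets stay infinite. Otherwise, the effect is

$$x_j\leftarrow\frac{f(p+\eta x_j)-f(p)}{\eta},\qquad \tau^*\leftarrow\tau^*+\frac{T(p)}{\eta}.\tag{1}$$

We call $p+\eta x_j$ the *argument* of $j$.

A chain is *early* if all its finite offsets are positive, and *late* if they are all negative. With such a chain we maintain bounds $0<\gamma\le R$ such that $\gamma\le|x_j|\le R$ for all finite offsets.

To *split* an early chain at a breakpoint $b$, we apply $f$ at $b-\eta\gamma/2$ with a small step $\eta$. The argument of 0 then lies just left of $b$, and all other finite arguments lie just right of it. To split a late chain, we use $b+\eta\gamma/2$, which exchanges the sides.

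Whenever a step is required to be small or large, the requirement consists of a constant number of linear inequalities in $\eta$ or $1/\eta$. Their coefficients are computed from $\mathcal F$, $N$, and the current $\gamma,R,\tau^*$. In the iterated constructions, offsets and steps change by constant factors per iteration. Hence all numbers can be computed in polynomial time.

A *descent* of $f$ is a point $b$ that lies in the interior of a piece of negative slope or satisfies $f(b-)>f(b)$. It is *finite* if $f(b-)<\infty$. Every non-FIFO profile has a descent.

► **Lemma 4.** *One copy of a profile with a descent turns a late chain into an early one. If the descent is finite, one copy also turns an early chain into a late one.*

**Proof.** In the interior of a piece of negative slope, an application with a small step multiplies all finite offsets by that slope.

If $f(b-)>f(b)$, split at $b$. If $f(b-)=\infty$ and the chain is late, all offsets become infinite. Now let $h=f(b-)-f(b)$ be finite. As $\eta\to0$, the numerators in (1) tend uniformly to $h$ for a late chain and to $-h$ for an early one. For small $\eta$, we can take $h/(2\eta)$ and $2h/\eta$ as the new bounds. ◀

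► **Lemma 5.** *If (A) fails, an early chain can be constructed in polynomial time.*

**Proof.** Let $f$ be the arrival function of a member that is not FIFO, and $g$ that of a member that is not scheduled. The two may coincide. By Lemma 4, it suffices to construct a chain that is early or late. In each case below, the final offsets are piecewise affine in $j$ with a constant number of pieces, so $\gamma$ and $R$ can be computed.

**Case 1: $g$ is infinite on its last piece.** Choose $p$ with $g(p)<\infty$. If $g$ is a finite constant on its first piece, choose $p$ so that $g(p)$ differs from that constant. This is possible because $g$ is not scheduled.

Apply $g$ at $p$ with a large step $\eta$. The arguments of all $j>0$ lie in the last piece, so their offsets are infinite. The arguments of all $j<0$ lie in the first piece. If that piece is infinite, so are their offsets. If it has slope 0, their offsets are equal and nonzero. If it has slope $\lambda\ne0$, their offsets are $\lambda j+O(1/\eta)$ and have a common sign. Thus the chain is early or late.

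In the remaining cases, the last piece of $g$ is finite. The function $g$ cannot be finite, continuous, and concave on all of $\mathbb R$. Otherwise, the bounds on its first and last slopes would force every slope to be 1, and the profile would be constant. Hence there is a least $c$ such that $g$ has these three properties on $[c,\infty)$. This $c$ is a breakpoint, and the slope $\lambda$ to its right is at least 1.

We also fix a descent $b$ of $f$ and a rational non-breakpoint $p<b$ with $f(p)>f(b)$. Near $p$, the function $f$ is continuous or identically infinite.

**Case 2: $g(c-)>g(c)$.** Apply $g$ at $c+\eta/2$ with a small step $\eta$. For $j>0$ we get $x_j=\lambda j$. For $j<0$, the offsets are positive or infinite because of the jump. The chain is early.

**Case 3: $g(c-)<g(c)$.** Let $h=g(c)-g(c-)$. The application from Case 2 now gives

$$x_j=\lambda j\quad(j>0),\qquad x_j=-h/\eta+O(N)\quad(j<0).$$

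We claim that there is a point $q>p$ with $f(q-)<f(p)$ such that $f$ either jumps upward at $q$ or has positive slope around $q$. Let $q_0=\inf\{\tau\ge b:f(\tau)>f(b)\}$, which is finite because $f(\tau)>\tau$. If $f(q_0)>f(b)$, then $q_0>b$ and $f(q_0-)\le f(b)$, so we take $q=q_0$. Otherwise, $f(q_0)=f(b)$ and the slope to the right of $q_0$ is positive. We then take $q$ slightly larger than $q_0$.

Apply $f$ at $q-\eta'\lambda/2$ with step $\eta'=\eta(q-p)/h$. The argument of $j\ge0$ is $q+\eta'\lambda(j-\frac12)$, and the argument of $j<0$ is $p+O(\eta N)$. For small $\eta$, the choice of $q$ makes $f$ strictly smaller at the argument of 0 than at every other argument. The chain is early.

**Case 4: $g(c-)=g(c)$.** By minimality of $c$, the slope $\lambda_0$ to its left satisfies $\lambda_0<\lambda$. If $\lambda_0<0$, applying $g$ at $c$ with a small step gives an early chain.

Otherwise, let $r=\lambda_0/\lambda\in[0,1)$. Fix a rational $\omega\in(0,1)$ with $b+(b-p)/\omega\ge f(b)+1$. For $i=0,\dots,\ell-1$, apply $g$ at $c+\eta\omega$ with step $\eta\lambda^{-i}$. Here $\eta$ is so small that $c\pm\eta(N+1)$ lie in the two pieces adjacent to $c$. Induction with (1) shows that all arguments stay in these pieces and that

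$$x_j=\lambda^\ell j\quad(j>0),\qquad x_j=-\lambda^\ell\bigl(\omega+r^\ell(|j|-\omega)\bigr)\quad(j<0).$$

Now apply $f$ at $b$ with step $(b-p)/(\omega\lambda^\ell)$. The arguments of $j>0$ are at least $f(b)+1$, so $f$ exceeds $f(b)$ there. The arguments of $j<0$ are $p-O(Nr^\ell)$. For a suitable $\ell=O(1+\log N)$, they are close enough to $p$ that $f$ exceeds $f(b)$ there too. The chain is early. ◀

### 2.3 Lower bounds

► **Proposition 6.** *Suppose that (A) fails.*

- *a) TDSPP($\mathcal F$) is NP-hard.*
- *b) If a member of $\mathcal F$ jumps between finite travel times $\alpha<\beta$, in either direction, approximation within any fixed $\rho\in[1,\beta/\alpha)$ is NP-hard.*
- *c) If (B) fails and (C) holds, approximation within some $\rho>1$ is NP-hard.*
- *d) If (C) fails, approximation within $\rho^m$ is NP-hard for some $\rho>1$.*

**Proof.** We start from the early chain of Lemma 5.

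**a)** If the Subset Sum instance is solvable, then $\mathrm{OPT}=\tau^*$. Otherwise, $\mathrm{OPT}\ge\tau^*+\gamma$.

**b)** If the jump is downward, first make the chain late by Lemma 4. Then split at the jump. As $\eta\to0$, the path with $j=0$ arrives at time $(\alpha+o(1))/\eta$. Every other feasible path spends $(\beta+o(1))/\eta$ on the last arc alone.

**c)** By b), we may assume that no member jumps between finite values. By (C), each arrival function is then finite and continuous on $\mathbb R$ or on a right half-line, and infinite elsewhere. Its last slope is 1. If all slopes were in $[-1,1]$, then (C) would imply (B).

Hence some member $T$, with arrival function $f$, has a piece of slope $\lambda$ with $|\lambda|>1$. Take the rightmost such piece. Let $c$ be its right endpoint and $\lambda'\in[-1,1]$ the next slope. Fix an interval $[p-\delta,p+\delta]$ in the interior of the piece.

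We first compress the offsets. Suppose the finite ones lie in $[\gamma,\gamma+W]$. Apply $f$ at $c-\eta(\gamma+W/2)$ with a small step $\eta$. After division by $\lambda$, offsets up to $\gamma+W/2$ are unchanged, and the others lie within $W/(2|\lambda|)$ of $\gamma+W/2$. An application at $p$ with a small step multiplies them by $\lambda$ once more. The finite offsets now lie in

$$[\lambda^2\gamma,\ \lambda^2(\gamma+\mu W)],\qquad \mu=\tfrac12(1+1/|\lambda|)<1.$$

After polynomially many repetitions, they lie in $[\gamma,2\gamma]$ for a new value of $\gamma$. Let $\tau_0$ be the current value of $\tau^*$.

We now amplify the gap. Choose the least even $\ell\ge0$ with $\gamma|\lambda|^\ell\ge\tau_0$. For $i=0,\dots,\ell-1$, apply $f$ at $p$ with step $\delta/(2\gamma|\lambda|^i)$. All finite arguments stay in $[p-\delta,p+\delta]$. In the end, all offsets are at least $\gamma|\lambda|^\ell$, whereas

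$$\tau^*=\tau_0+\frac{2\gamma T(p)}{\delta}\sum_{i<\ell}|\lambda|^i\le\kappa\gamma|\lambda|^\ell,\qquad \kappa=1+\frac{2T(p)}{\delta(|\lambda|-1)}.$$

Any $\rho\in(1,1+1/\kappa)$ has the required property.

**d)** Suppose first that some member has a point with $f(b-)<\infty=f(b)$. Splitting there makes all offsets infinite. Then even feasibility is NP-hard, which excludes every ratio.

Otherwise, every member stays finite once it is finite. Suppose some member $T$ does not settle. Its last slope is then $\lambda>1$. Apply it $\ell$ times at a point $p$ of its last piece, with step 1. The offsets become at least $\gamma\lambda^\ell$, while $\tau^*$ grows by only $\ell T(p)$. Fix $\rho\in(1,\lambda)$, and let $m_0$ and $\tau_0$ be the initial values of $m$ and $\tau^*$. A polynomially bounded $\ell$ satisfies

$$\gamma\lambda^\ell>\rho^{m_0+\ell}\bigl(\tau_0+\ell T(p)\bigr),$$

which is the required gap.

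Finally, suppose all members settle. Since (C) fails, some member is not gated, and so it has a finite descent. Also, some member is not finite, and so it has a point with $f(b-)=\infty>f(b)$. Use the first to make the chain late, and split at this point of the second. Again all offsets become infinite. ◀

## 3 Algorithms based on Two Labels per Bucket

### 3.1 The state of the art

The standard method is Dijkstra's algorithm, which keeps one label $d(v)$ per node. Each finite label is the arrival time of a simple path. Travel times are positive, so the final labels satisfy $d(w)\le f_a(d(v))$ for every arc $a=(v,w)$, even without FIFO. The first statement of Proposition 7 is classical [3, 8].

We need one estimate. Let $T$ settle and be finite or gated. It is nonincreasing on its first piece, and its finite values on the other pieces are bounded. Since $\inf T>0$, there is a rational $C\ge1$ with

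$$T(y)\le C\,T(x)\qquad\text{for all }x\le y.\tag{2}$$

This inequality passes to copies and holds for constants. Under (B), every $T$ is nonincreasing, so we can take $C=1$.

► **Proposition 7.** *Dijkstra's algorithm is exact if all members of $\mathcal F$ are FIFO. It is a constant-factor approximation if all members are finite and settle.*

**Proof.** Suppose that $K\ge1$ is such that, on every arc,

$$0\le y\le Kx\ \Longrightarrow\ f_a(y)\le Kf_a(x).\tag{3}$$

Induction along an optimal walk then gives $d(t)\le K\cdot\mathrm{OPT}$. For FIFO arcs, (3) holds with $K=1$.

Now let $T$ be finite and settle. Let $-\Lambda\le0$ be the derivative of $T$ on its first piece. As $T$ is bounded on the other pieces, we can enlarge $C$ so that

$$T(y)\le CT(x)+\Lambda(x-y)\qquad\text{for }y<x.$$

This also passes to copies. Choose $K$ at least as large as $C$ and $\Lambda$ for every member. If $x\le y\le Kx$, then (2) gives $f_a(y)\le Kx+CT_a(x)\le Kf_a(x)$. If $0\le y<x$, then $f_a(y)\le y+\Lambda(x-y)+CT_a(x)\le Kf_a(x)$. ◀

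### 3.2 Basic framework

Given $\Delta>0$, we call the intervals $[i\Delta,(i+1)\Delta)$, $i\in\mathbb Z$, *buckets*. To *thin* a finite set of labels means to keep only the smallest and the largest label of each bucket, as in [6].

► **Lemma 8.** *If an interval of length at least $\Delta$ contains a label before thinning, it contains one afterwards.*

**Proof.** A deleted label lies between two retained labels at distance less than $\Delta$. An interval that contains the deleted label but neither retained one is shorter than $\Delta$. ◀

Repeated thinning therefore does not accumulate errors. Our first use of this fact is an exact algorithm.

► **Proposition 9.** *If all members of $\mathcal F$ are scheduled, TDSPP($\mathcal F$) is solvable in polynomial time.*

**Proof.** Each non-static arc $a$ has a single finite arrival time $e_a$. Call $(s,0)$ and the pairs $(\mathrm{head}(a),e_a)$ *events*. Let dist denote distances in the subgraph of static arcs. Then OPT is the minimum of $x+\mathrm{dist}(u,t)$ over all reachable events $(u,x)$.

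A graph search finds the reachable events, provided that we can solve the following task. Given an event $(u,x)$ and a non-static arc $a$ with tail $v$, find a static walk from that event that reaches $v$ while $a$ is open, if there is one.

Put $d(w)=x+\mathrm{dist}(u,w)$. If $d(v)$ lies in the first piece of $T_a$, a shortest path works. Otherwise, we examine each other piece $[\alpha,\beta)$ on which $a$ is open. Such a piece is bounded, because $a$ can only be entered before $e_a$. Let $\Delta=\beta-\alpha$. Copies preserve ratios of distances between breakpoints, so $\beta-d(v)\le K\Delta$ for a positive integer $K$ that depends only on $\mathcal F$.

**Case 1: Some node $w$ with $d(w)+\mathrm{dist}(w,v)<\beta$ lies on a static cycle $Z$ of length at most $\Delta$.** Take a shortest path to $w$, perform the hold $(Z,\alpha-\mathrm{dist}(w,v))$, and take a shortest path to $v$. This plan arrives in $[\alpha,\beta)$.

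**Case 2: There is no such node.** A static walk that reaches $v$ before $\beta$ decomposes into a simple path and simple cycles. Each cycle is longer than $\Delta$, and together they are shorter than $K\Delta$. The walk thus has at most $Kn$ arcs.

Start with the label $x$ at $u$ and perform $Kn$ rounds. In each round, add the extensions of all labels along all static arcs. Then, at each node $w$, discard the labels that are at least $d(w)+K\Delta$, and thin the rest. At most $2K+2$ labels remain per node, and each is the arrival time of a static walk.

Suppose some static walk reaches $v$ in $[\alpha,\beta)$. Let $w_i$ be its node after $i$ arcs and $\ell_i$ its remaining length. We claim that after round $i$, the node $w_i$ has a label in $[\alpha-\ell_i,\beta-\ell_i)$. Extension along the next arc preserves this property, and so does thinning, by Lemma 8. Such a label is not discarded, since

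$$\beta-\ell_i\le d(v)+K\Delta-\ell_i\le d(w_i)+K\Delta.$$

Hence $v$ receives a label in $[\alpha,\beta)$, and by Lemma 8 it retains one. ◀

### 3.3 Calculation of near-optimal plans

► **Proposition 10.** *Suppose that all members of $\mathcal F$ are nonexpansive, and put $C=1$. Alternatively, suppose that all are gated and settle, and let $C$ satisfy (2). If $\mathrm{OPT}<\infty$ and $\varepsilon\in(0,1]$, a plan arriving by time $(C^2+\varepsilon)\mathrm{OPT}$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

Under (B), we have $C=1$ and obtain an FPTAS. Together with Proposition 7, the statement also gives a constant factor under (C).

The method is Algorithm 1. For a guess $H$ of the optimum, it uses

$$\Delta=\frac{\varepsilon H}{2C\bigl(1+n(C+2n)\bigr)},\qquad D=(C+2n)\Delta.$$

It treats a hold $(Z,z)$ as if it ended exactly at time $z$.

■ **Algorithm 1** Label search with holds.

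```
1: S(s) ← {0}, and S(v) ← ∅ for v ≠ s
2: repeat ⌈n(H/Δ + 3)⌉ times
3:   for each node v and each label y in S(v) at the start of the round
4:     for each arc a = (v,w): add f_a(y) to S(w)
5:     if a cycle Z through v has Σ_{a∈Z} T_a(y) ≤ D then
6:       add each multiple z of Δ in (y, CH+Δ] to S(v), via the hold (Z,z)
7:   delete all labels above CH+Δ and thin every S(v)
8: return the least label y* in S(t), if any, and the moves that produced it
```

**Proof.** The number of rounds and the number of labels are polynomial in the input size and $1/\varepsilon$. Line 5 is a static shortest cycle computation. Each label arises from a multiple of $\Delta$ by polynomially many affine maps from the input, so it has polynomial encoding length.

**Step 1: If $H\ge\mathrm{OPT}$, then $y^*\le C\cdot\mathrm{OPT}+\Delta$.** We scan an optimal walk arc by arc. Whenever an arc leads to a node $v$ that the scan has visited at most $\Delta$ time units earlier, we *skip* ahead to the last visit of $v$. Before the visit that triggers a skip, the scanned visits of $v$ are more than $\Delta$ apart. After the skip, $v$ does not occur again. The scan therefore has at most $n(H/\Delta+3)$ moves.

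Define

$$I(x)=[x-\Delta,\,x+\Delta]\ \text{ (nonexpansive case)},\qquad I(x)=[x,\,Cx+\Delta]\ \text{ (gated case)}.$$

We claim that if the scan is at $v$ at time $x$ after $i$ moves, then $S(v)$ meets $I(x)$ after $i$ rounds. This holds for $i=0$. Line 7 preserves it, by $x\le H$ and Lemma 8. So let $y\in S(v)\cap I(x)$ and consider the next move.

If the move is an arc $a$, then $f_a(y)\in I(f_a(x))$. This is immediate in the nonexpansive case. In the gated case, (2) gives

$$f_a(x)\le f_a(y)\le Cx+\Delta+CT_a(x)=Cf_a(x)+\Delta.$$

Now let the move be a skip to time $x^+\ge x$. If $y\ge x^+$, then $y\in I(x^+)$ already. Suppose $y<x^+$. The optimal walk has just completed a closed walk through $v$ of duration at most $\Delta$. This closed walk contains a simple cycle $Z$ through $v$. The arcs of $Z$ were entered at times $\xi_a\le x$ with $\sum_{a\in Z}T_a(\xi_a)\le\Delta$.

In the gated case, $y\ge\xi_a$, and so $T_a(y)\le CT_a(\xi_a)$. In the nonexpansive case, $T_a$ is 2-Lipschitz and nonincreasing, and so $T_a(y)\le T_a(x)+2\Delta\le T_a(\xi_a)+2\Delta$. In both cases the test in line 5 succeeds. Line 6 then adds the least multiple of $\Delta$ that is at least $x^+$, and this label lies in $I(x^+)$.

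This proves the claim. Thus $S(t)$ meets $I(\mathrm{OPT})$ at some point, and by Lemma 8 it does so in all later rounds.

**Step 2: For any $H$, the returned moves yield a plan that arrives by time $Cy^*+nCD$.** Labels increase along the returned sequence. If it contains a hold $(Z,z)$ and a later hold $(Z',z')$ at the same node, replace both, and all moves between them, by $(Z,z')$. The subsequent labels do not change. We may therefore assume that there are at most $n$ holds.

Execute this plan. Let $u$ be the true time, $y$ the corresponding label, and $i$ the number of holds so far.

In the gated case, we show that $y\le u\le Cy+iCD$. Arcs preserve this by the computation in Step 1. Consider a hold $(Z,z)$. Since $u\ge y$, line 5 and (2) show that each lap takes at most $CD$. The hold ends at a time between $z$ and $\max\{u,z+CD\}$, which gives the invariant for the new label $z$.

In the nonexpansive case, we show that $|u-y|\le iD$. Arcs clearly preserve this. For a hold $(Z,z)$, let $\varphi$ be the arrival function of one lap. It is 1-Lipschitz and satisfies $\varphi(\xi)\le\xi+D$ for $\xi\ge y$. The hold ends no earlier than $z$. If it makes no lap, it ends at $u\le z+iD$. Otherwise, its last lap starts at some $\xi\in[y-iD,z)$. If $\xi\ge y$, it ends by $z+D$. If $\xi<y$, it ends by $\varphi(y)+iD\le z+(i+1)D$.

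**Step 3: Choice of $H$.** Let $T_{\min}$ and $T_{\max}$ be the infimum and supremum of all finite travel times at nonnegative times. Let $B\ge0$ be at least as large as every breakpoint. From time $B$ on, all arcs are open, so any feasible walk that is still under way can be completed along a simple path. Hence

$$T_{\min}\le\mathrm{OPT}\le B+nT_{\max}.$$

Run the algorithm for $H=T_{\min},2T_{\min},4T_{\min},\dots$, up to the first value that reaches the upper bound. Return the plan with the smallest guarantee from Step 2. One guess satisfies $\mathrm{OPT}\le H\le2\,\mathrm{OPT}$, and its guarantee is at most

$$C^2\,\mathrm{OPT}+C\Delta+nCD=C^2\,\mathrm{OPT}+\varepsilon H/2\le(C^2+\varepsilon)\,\mathrm{OPT}.\qquad◀$$

## 4 Results for One Jump and for Flight Planning

### 4.1 Step functions

The reduction in [1] uses travel times that are constant apart from one jump. Such a profile has one of four types. It is a *rise* or a *drop* if it jumps up or down between finite values. It is an *opening* if it jumps down from $\infty$, and a *closing* if it jumps up to $\infty$. For families of these profiles, Theorem 3 yields Table 1.

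■ **Table 1** Families of step functions with one jump.

| Types present in $\mathcal F$ | Complexity |
|---|---|
| No drop and no opening | Polynomial |
| Openings only | NP-hard, with an FPTAS |
| Drops only; drops and rises; or openings and rises | Constant factor achievable, a smaller one NP-hard |
| Any other combination | NP-hard within $\rho^m$ |

► **Corollary 11.** *Fix a rational $r>1$. Let $T(\tau)=r$ for $\tau<0$ and $T(\tau)=1$ otherwise. Then TDSPP($\{T\}$) has a polynomial-time $r$-approximation, and every fixed smaller ratio is NP-hard.*

**Proof.** Compute a shortest path with respect to the least travel time of each arc. Its static length is at most OPT, and its true duration is at most $r$ times that length. The lower bound is Proposition 6 b). ◀

Since $r$ is arbitrary, the problem of [1, Theorem 2] has no polynomial-time constant-factor approximation unless P = NP.

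### 4.2 Flight planning

Consider the Flight Planning Problem of [1] when the consumption on an arc depends only on the weight, as it does if the wind is constant in time. Let $T_a(x)$ be the consumption on $a$ after $x$ units of fuel have been burnt. Let $H$ be the fuel on board.

► **Assumption 1.** *If an arc can be flown at some weight, it can be flown at every lower weight. The lighter aircraft burns no more fuel on the arc and is no heavier at its end.*

Apart from the last requirement, this follows the description of aircraft performance in [1]. The assumption says that each $T_a$ is gated and nonincreasing. Piecewise linearity is not needed for the next result.

► **Corollary 12.** *In this setting, suppose that Assumption 1 holds, $\Delta>0$, and $\mathrm{OPT}+\Delta\le H$. Suppose also that the network is acyclic or that every arc burns at least $\Delta$. Then $O(mH/\Delta)$ evaluations of consumption functions suffice to find a trajectory that burns at most $\mathrm{OPT}+\Delta$.*

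**Proof.** Start with the label 0 at $s$ and process the pairs of a node and a bucket. In the acyclic case, use a topological order of the nodes. In the other case, use the order of the buckets. Either way, all labels of a pair exist before the pair is processed. Thin them, extend the at most two survivors along all outgoing arcs, and discard labels above $H$. This takes $O(mH/\Delta)$ evaluations.

Suppose an optimal trajectory reaches $v$ after burning $x$. By induction, $v$ retains a label in $[x,x+\Delta]$. The induction step is the arc computation in Step 1 of Proposition 10 with $C=1$, followed by Lemma 8. At the destination, this is the claim. ◀

## 5 Conclusion

We classified the TDSPP without waiting for every finite family of right-continuous, piecewise linear profiles, with static arcs and arbitrary shifted and rescaled copies allowed. Unless P = NP, the only polynomially solvable families are the FIFO and the scheduled ones. Two further explicit conditions determine whether there is an approximation scheme or a constant-factor approximation. The one-jump theorem of [1] is a special case.

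Our reductions rely on copies at very different scales. We leave open the classification when only shifts are allowed, and the question of which families are strongly NP-hard.
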